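\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}
\title{Trace Reconstruction with Bounded Edit Distance:\\
Three-Bit Statistics Fail and Four-Bit Statistics Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sima and Bruck showed that two strings of length $n$ within edit distance $k$ can be told apart from $n^{O(k)}$ deletion traces, by estimating one statistic of $12k$ bits of the trace. We determine how many bits are needed to handle every constant $k$ with inverse polynomial accuracy, at a fixed deletion probability. The answer is four. We construct strings within an absolute constant edit distance whose traces have the same distribution, up to $n^{-\omega(1)}$, on every three positions, however far apart. At bounded edit distance, such a lower bound was known only for single bits. We also show that for every fixed $k$, some statistic of four bits has an inverse polynomial gap. The exponent depends on $k$ and on the deletion probability, and is not made explicit.
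\end{abstract}

\section{Introduction}
A trace of a string $\x\in\{0,1\}^n$ is the random subsequence obtained by keeping each bit independently with probability $p=1-q$. Trace reconstruction \cite{Batu} asks how many independent traces determine $\x$. Throughout, $q\in(0,1)$ is fixed.

Most worst case algorithms estimate statistics of a few positions of the trace. With single positions, the cost is $\exp(\Theta(n^{1/3}))$ \cite{De,Peres}. Multi-bit statistics gave $\exp(\tilde O(n^{1/5}))$ \cite{Chase}, which is essentially optimal for statistics of about $n^{1/5}$ consecutive positions \cite{Cheng,Local}. Recently, statistics of polylogarithmically many arbitrary positions led to a quasipolynomial upper bound \cite{BVW}, and the preprint \cite{OAI} gave a lower bound of $n^{\Omega(\log\log n)}$ for all algorithms.

The problem becomes polynomial when a nearby reference string is known. Write $\x\in\cB_k(\y)$ if at most $k$ deletions and $k$ insertions turn $\y$ into $\x$. Sima and Bruck \cite{SB} distinguished any two such strings with $n^{O(k)}$ traces, extending a result for Hamming distance \cite{KMMP}. Their test reads $12k$ positions of each trace. In this paper we ask how far this number can be lowered.

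Let $\tilde X$ and $\tilde Y$ be traces of $\x$ and $\y$, padded with the symbol $\emptyset$, and define
\[
\Delta_\ell(\x,\y)=\max_{j_1,\ldots,j_\ell}\ \max_{w\in\{0,1,\emptyset\}^\ell}
\big|\Pr[(\tilde X_{j_1},\ldots,\tilde X_{j_\ell})=w]-\Pr[(\tilde Y_{j_1},\ldots,\tilde Y_{j_\ell})=w]\big|.
\]
One $\ell$-bit statistic distinguishes the strings with $O(\Delta_\ell^{-2})$ traces. Conversely, estimates of all $\ell$-bit statistics with additive error $\Delta_\ell$ may be identical for the two strings. This is the usual way of measuring the cost of mean-based and statistical query algorithms \cite{De,GSZ,Local}.

Grigorescu, Sudan, and Zhu \cite{GSZ} found strings $\x\in\cB_2(\y)$ with $\Delta_1\le\exp(-\Omega(\log^2n))$, and left the power of multi-bit statistics open. To our knowledge, theirs is the only superpolynomial lower bound of this kind at bounded edit distance. The bounds in \cite{Cheng,Local} concern consecutive positions and do not bound the edit distance by a constant. Our main result is that three arbitrary positions are not enough.

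\begin{theorem}\label{thm:lower}
Fix $q\in(0,1)$ and $C>0$. For all sufficiently large $n$, there are distinct $\x,\y\in\{0,1\}^n$ with $\x\in\cB_{6500}(\y)$ and $\Delta_3(\x,\y)\le n^{-C}$.
\end{theorem}

One might expect that more edits defeat more bits. This is not so.

\begin{theorem}\label{thm:upper}
Fix $q\in(0,1)$ and $k\ge1$. There is $C=C(k,q)$ such that $\Delta_4(\x,\y)\ge n^{-C}$ for all $n\ge2$ and all distinct $\x,\y\in\{0,1\}^n$ with $\x\in\cB_k(\y)$.
\end{theorem}

\begin{remark}
Thus, if the number of traces is to be polynomial for every fixed $k$, then the $12k$ bits in \cite{SB} can be replaced by four and not by three. Theorem \ref{thm:upper} is proved by compactness and does not retain the exponent $O(k)$. The constant $6500$ is not optimized. Theorem \ref{thm:lower} also implies the superpolynomial lower bound for queries on two arbitrary positions that was asked for in \cite[Sec.~1.3]{Local}.
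\end{remark}

Both proofs start from one observation. A few edits can shift a long part of a string by $d$ places. A local statistic misses the shift only if the edits change its total by $d$ times its density in the shifted part. For three bits this can happen. Insert ${+}{+}{+}{-}$ into a long run of $+$, and ${-}{-}{-}{+}$ into a long run of $-$. The sum over all translates of any product of one, two, or three nearby symbols does not change, and such products also have density zero in a random string. Most of the work for Theorem \ref{thm:lower} goes into handling symbols that are far apart. For four bits, a dimension count and a theorem of Helson force the shifted part to be periodic.

Section \ref{sec:lemmas} collects the tools. Sections \ref{sec:lower} and \ref{sec:upper} derive the two theorems from them. The three longer lemmas are proved in Sections \ref{sec:gadget}--\ref{sec:rigid}, and Section \ref{sec:conclusion} lists open questions.

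\section{Proof Techniques and Lemmas}\label{sec:lemmas}
For Theorem \ref{thm:lower} we use the alphabet $\{\pm1\}$ and call such strings \emph{words}. A sequence $W$ is identified with $\sum_iW_iz^i$, and $\|W\|=\sum_i|W_i|$. Put $\bar f(z)=f(1/z)$ and $|f|^2=f\bar f$. We call $f$ \emph{symmetric} if $\bar f=f$ and \emph{antisymmetric} if $\bar f=-f$. Let $\cO$ be the ring of rational functions over $\QQ$ with no pole at $1$. Write $f\equiv_rg$ if $f-g$ vanishes to order at least $r$ at $1$. A statement holds for \emph{sufficiently divisible} $b$ if it holds for all positive multiples of some positive integer.

The first lemma turns rational data into words. It uses the \emph{cubes} $\pm z^i\prod_{a=1}^r(1-z^{t_a})$ from Prouhet's classical construction, which also underlie the example in \cite{GSZ}.

\begin{lemma}\label{lem:round}
For every $r\ge1$ there is $c_r>0$ such that the following hold.
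\begin{enumerate}
\item[(a)] Let $I$ be an interval, $J_0\subseteq I$, and $h$ an integer polynomial supported on $I$, with $\|h\|+|J_0|\le c_r|I|$. Then $h\equiv_r\sum_{i\in J}(-z)^i$ for some $J\subseteq I\setminus J_0$.
\item[(b)] Let $g\in\cO$, $h\in\ZZ[z]$, and $m\ge0$. For sufficiently divisible $b$, there is a word $Y$ of length $b$ with $Y\equiv_rg\cdot(1-z^b)+2h$. Any $m$ of its entries may be prescribed.
\item[(c)] Let $f\in\cO$. Then $f\equiv_r\sum_{j=1}^rf_jz^{jm}$ for rationals $f_j$ with $\sum_j|f_j|\le2^r|f(1)|+o(1)$ as $m\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If all $t_a$ are odd, every term of $(-z)^i\prod_a(1-z^{t_a})$ has the form $(-z)^j$. Choose the $t_a$ one at a time, pointing to the farther end of $I$ and with $|t_a|\le|I|/(3r)$. We require the new terms to be distinct and to avoid a given set $J'$, which excludes at most $2^r(|J'|+2^r)$ values at each step. So $-(-z)^i$ is congruent to a sum of terms $(-z)^j$ at fresh positions. Two rounds of this do the same for $(-z)^i$. Treat the $\|h\|$ signed monomials of $h$ in turn.

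(b) Write $g-1/(1+z)\equiv_rg_0/D$ with $g_0\in\ZZ[z]$ of degree less than $r$, and let $b_0=2D\,r!$. By the binomial theorem, $1-z^{b_0}\equiv_r2Dh_0$ with $h_0\in\ZZ[z]$ of degree less than $r$. For $b=tb_0$,
\[
g\cdot(1-z^b)\equiv_r\sum_{i=0}^{b-1}(-z)^i+2g_0(z)h_0(z^t).
\]
The last term has bounded norm and degree less than $b$. Start from the alternating word, set the prescribed entries, and use (a) to choose further entries to negate.

(c) As a power series in $w-1$, $f(w^{1/m})$ tends coefficientwise to $f(1)$. Modulo $(1-w)^r$, the powers $w,\ldots,w^r$ form a basis, in which $1$ equals $1-(1-w)^r$.
\end{proof}

We fix constants $M\ge3$, then $R\ge2$, and then an even $L\ge4R$. The parameter $\tau$ is sufficiently divisible and tends to infinity, and $G=\tau^R$. Constant factors may depend on $q,M,R,L$. Exponents written $O(1)$ are absolute, and exponents written $O_M(1)$ depend only on $M$. From now on $\equiv$ means $\equiv_L$. Call $f\in\cO$ \emph{even} if $f\equiv2h$ for some $h\in\ZZ[z]$. For fixed $f$, the product $f\cdot(1-z^b)$ is even when $b$ is sufficiently divisible.

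We compare words through their $R$-fold partial sums, as in sigma-delta quantization \cite{DD}. A word $W$ of length $m$ \emph{leads from} a state $\sigma\in\cO$ \emph{to} a state $\sigma'\in\cO$ if $W\equiv_R\sigma-z^m\sigma'$. In this case, reduce both states modulo $(1-z)^R$ to degree less than $R$ and put
\begin{equation}\label{eq:hat}
\hat W=(W-\sigma+z^m\sigma')/(1-z)^R .
\end{equation}
This is a rational sequence of length $m$. Concatenating words along matching states concatenates their hats, and a two-sided concatenation satisfies $x=(1-z)^R\hat x$.

The next lemma describes which errors local changes can repair. The \emph{span} of a tuple of indices is its maximum minus its minimum. Let $\nabla_h=(1-z_h)^R$. A product $\prod_{h=1}^sv_h(z_h)/\nabla_h$ is \emph{elementary} if the $v_h$ are multiples of $(1-z)^R$ with coefficients in $\{0,\pm1\}$, and their supports are disjoint, have diameter at most $w_R$ each, and lie in one interval of length $3G/2$. The constant $w_R$ depends only on $R$ and is determined by the following proof.

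\begin{lemma}\label{lem:decomp}
Let $s\le3$, and let $F\in\ZZ[z_1^{\pm1},\ldots,z_s^{\pm1}]$ be supported on tuples of span at most $G$. Suppose that for all $h\ne h'$, the coefficients of $\nabla_h\nabla_{h'}F$ vanish at the tuples of span at most $G-R$ with $i_h=i_{h'}$. Then, on tuples of span at most $G/2$, $F$ agrees with a signed sum of $O(\|F\|)$ elementary products, all within bounded distance of the support of $F$.
\end{lemma}
\begin{proof}
Here ``bounded'' means bounded in terms of $R$. Call a product $\prod_hv_h(z_h)/\nabla_h$ \emph{separated} if the $v_h$ are integer multiples of $(1-z)^R$ with disjoint supports and with bounded norm and diameter. Write each $v_h$ as a sum of signed monomials, and extend each monomial to a cube of order $R$ whose other terms lie at fresh positions a bounded distance away. Then $v_h$ is the sum of these cubes and of one more multiple of $(1-z)^R$, which has coefficients $\pm1$ at the fresh positions. So it is enough to decompose $F$ into separated products. This is immediate for $s=1$.

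Suppose first that $F$ has bounded span. Let $C_h=(1-z_h^{n_h})^R$, where $n_1<\cdots<n_s$ are bounded but increase rapidly, and $n_1$ is large. Then
\begin{equation}\label{eq:split}
F\prod_h\nabla_h=\sum_{J\subseteq[s]}\ \prod_{h\in J}C_h\prod_{h\notin J}\big((1-C_h)\nabla_h\big)\cdot\Big(F\prod_{h\in J}\nabla_h\Big).
\end{equation}
Expand the last factor into monomials. By hypothesis, the indices $i_h$ with $h\in J$ are distinct in each monomial. Every other point in the support of the $h$-th factor is displaced by about a nonzero multiple of $n_h$. Hence each monomial gives a separated product.

A monomial whose indices are pairwise more than $R$ apart is itself separated. This settles $s=2$. For $s=3$, let $F_{hh'}$ be the part of $F$ with $|i_h-i_{h'}|\le R$. On $i_1=i_2$, the polynomial $\nabla_1\nabla_2F_{12}$ agrees with $\nabla_1\nabla_2F$. Apply \eqref{eq:split} to $F_{12}$ in the variables $z_1,z_2$ only. Terms arising from monomials with $J=\{1,2\}$ and $i_1=i_2$ have span at least $G-O(1)$, and we discard them. Every other term is separated or has bounded span. The same holds for $F_{13}$, for $F_{23}$, and for each monomial of $F-F_{12}-F_{13}-F_{23}$. After the separated and discarded terms are removed from $F$, the remainder has bounded span. It satisfies the hypothesis because $F$ and the separated products do, so the first case applies.
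\end{proof}

We now describe the two components of the construction. Put $u=z^4$. A \emph{letter} is one of the six words of length four with sum zero, and $P_0=1-z+z^2-z^3$. The \emph{background} is the two-sided word with period $(P_0,-P_0,-P_0,P_0)$. A shift by $8$ negates it, and each period leads from
\[
\beta=P_0\cdot(1-u)/(1+u^2)
\]
to itself. Suppose that a two-sided word $\bb$ is obtained from $\ba$ by finitely many edits, which fix the left tail and move the right tail by $d_0$ places. The \emph{flux} of the pair is the symmetric sequence
\[
c(t)=\sum_{i=-m}^{m+d_0}b_ib_{i+t}-\sum_{i=-m}^{m}a_ia_{i+t}\qquad(m\text{ large}).
\]

A \emph{template} is a Laurent polynomial in a new variable $Z$ with coefficients in $\cO$ that do not depend on $\tau$. It is evaluated at $Z=z^\tau$. Congruence of templates is coefficientwise, and the bar also inverts $Z$. The \emph{total} of a template is the sum of its coefficients. Let
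\[
\pi=\frac1{24}\sum_{\text{letters }P}|P|^2,\qquad T_R(z)=\prod_{r=0}^{R-1}(1-z^{2^r}),\qquad S=2^{-R}|T_R(Z^2)|^2 .
\]
Let $\rho$ be an integer times $2(1-u)^R$. Call $\alpha\in\QQ[z^{\pm1}]$ \emph{admissible} if it is antisymmetric and $\alpha\equiv_30$. Our target correlation is
\[
\Gamma=\big(\pi-|\rho|^2/96+\alpha\cdot(Z-Z^{-1})\big)S+|\rho|^2/96 .
\]
Its coefficient of $Z^0$ is $\pi$. A sequence $c$ \emph{matches} $\Gamma$ if $c-\Gamma=|1-z|^Le$ for a symmetric rational sequence $e$ with bounded denominators such that
\begin{equation}\label{eq:match}
e(t)=0\ \text{ for }|t|\le\tau/2,\qquad e(t)=O(|t|),\qquad \sum_{t>0}e(t)z^t\in\cO .
\end{equation}
A symmetric $c$ matches $\Gamma$ whenever $c-\Gamma$ vanishes for $|t|\le\tau/2$, and its part with $t>0$ is a template $\sum_{j\ge1}f_jZ^j\equiv0$ whose nonzero poles are at most double and lie at roots of unity.

The first component realizes $\Gamma$ with a number of edits that does not depend on $R$ or $L$.

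\begin{lemma}\label{lem:gadget}
For every $\rho$ there is an admissible $\alpha$ such that, for sufficiently divisible $\tau$, there are $33$ pairs $(\ba,\bb)$ with the following properties.
\begin{enumerate}
\item[(a)] Each word differs from the background by a multiple of $(1-z)^R$ supported on an interval of length $O(\tau)$. The words of the first pair are distinct.
\item[(b)] The words $\bb$ are obtained from the words $\ba$ by $3152$ insertions and $80$ deletions in all. In each pair the net number of insertions is a multiple of $16$.
\item[(c)] If $c$ is the sum of the fluxes, then $c/3072$ matches $\Gamma$.
\end{enumerate}
\end{lemma}

The second component is a random word with the same correlation and with room for local changes.

\begin{lemma}\label{lem:process}
There is $\rho$ such that the following holds for every admissible $\alpha$ and sufficiently divisible $\tau$. There is a random two-sided word $X$, generated by independent seeds $\omega_j$ uniform on a list $\Sigma$ of size $G^{O(1)}$. It is cut into cells of length $H_0$, a constant multiple of $G$ with $H_0\ge6G$, and has these properties.
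\begin{enumerate}
\item[(a)] Cell $j$ is a fixed function of $(\omega_{j-1},\omega_j)$ and leads from $\sigma(\omega_{j-1})$ to $\sigma(\omega_j)$. The states $\sigma$ lie in a fixed finite set, and $\sigma-\beta$ is even. The entries of $\hat X$ are $O(G)$ and have bounded denominators. From position $G$ of cell $j$ to its end, they depend only on $\omega_j$.
\item[(b)] After averaging over translations, the first and third moments of $\hat X$ vanish, its second moments $\hat a(t)$ have finite support, and $|1-z|^{2R}\hat a$ matches $\Gamma$.
\item[(c)] Call an ordered pair of seeds a \emph{switch} if replacing one by the other changes $X$ and $\hat X$ only in positions $[2G,4G)$ of that cell. Let $v_1,\ldots,v_s$ define an elementary product. After a common translation of the $v_h$, there are seeds indexed by $\epsilon\in\{\pm1\}^s$, any two forming a switch, whose cells are $W+\sum_h\epsilon_hv_h$ with $W$ independent of $\epsilon$.
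\end{enumerate}
\end{lemma}

Theorem \ref{thm:upper} uses none of this notation and rests on one lemma. For $P\ge1$, let $\cI_P$ be the additive group generated by the products of some $x_i-x_{i+P}$ with a monomial of degree at most three. Note that $\cI_{P'}\subseteq\cI_P$ when $P$ divides $P'$.

\begin{lemma}\label{lem:rigid}
Let $\mu$ be a shift-invariant probability measure on $\{\pm1\}^{\ZZ}$. Suppose that
\begin{enumerate}
\item[(a)] the polynomials of degree at most two in $D$ consecutive coordinates span a subspace of $L^2(\mu)$ of dimension $O(D)$, and
\item[(b)] for some integers $P,d\ge1$, we have $d\int f\,d\mu\in\ZZ$ for all $f\in\cI_P$.
\end{enumerate}
Then the sequences in the support of $\mu$ have a common period.
\end{lemma}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Take $\rho$ from Lemma \ref{lem:process}, then $\alpha$ and the pairs from Lemma \ref{lem:gadget}, and then $X$ for this $\alpha$. Let $d=6144$. We may assume that $d$ divides $\tau$.

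\emph{Step 1: Three blocks.} Take a de Bruijn sequence of order three over $\Sigma\times\Sigma$, rotated so that its first two symbols have the form $(\omega,\omega)$. List its first components and then its second components. In this cyclic sequence of seeds, all triples occur equally often. Let $U$ be the corresponding word and $2H$ its length, so $H=G^{O(1)}$. It leads from some state $\sigma_U$ to itself.

Add to the $33$ pairs their negatives, shifted by $8$. Let $\bA$ be the concatenation of:
\begin{itemize}
\item the first cell of $U$, followed by a word of bounded length leading to $\beta$;
\item the $66$ words $\ba$, each cut at multiples of $16$ so as to keep at least $3G$ symbols of background on both sides;
\item a word of bounded length leading from $\beta$ to $\sigma_U$.
\end{itemize}
The connecting words exist by Lemma \ref{lem:round}(b), since the states differ by even elements. We pad with background so that $\bA$ has length $2H$. Performing the edits gives a word $\bB$ of length $2H+d$. The words $U,\bA,\bB$ all lead from $\sigma_U$ to itself and begin with the same cell.

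For a stretch $W$ of a concatenation of these words, indexed from $0$, define $\Phi(W)=(\Phi_1,\Phi_2,\Phi_3)$ by
\[
\Phi_s=\sum\hat x_{i_1}\cdots\hat x_{i_s}\,z_1^{i_1}\cdots z_s^{i_s}.
\]
The sum is over all tuples, repetitions allowed, that have span at most $G$ and least index in $W$. Let $\zeta$ denote translation, which multiplies $\Phi_s$ by $z_1\cdots z_s$. Because of the common first cell, $\Phi(U)$, $\Phi(\bA)$, and $\Phi(\bB)$ do not depend on the context, and $\Phi(WW')=\Phi(W)+\zeta^{m}\Phi(W')$ when $W$ has length $m$.

Consider the sums of coefficients over the translates of a tuple. For $\Phi(U)$ they are $2H$ times the averaged moments of $\hat X$, since a tuple of span at most $G$ depends on three consecutive seeds. For $\Phi(\bB)-\Phi(\bA)$ they vanish in orders one and three, because each pair is accompanied by its negative. In order two they equal $2\hat c$, where $\hat c$ is the total flux of the hats of the $33$ pairs. We have $|1-z|^{2R}\hat c=c$. Hence for some $e$ as in \eqref{eq:match},
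\[
2\hat c-d\hat a=|1-z|^{L-2R}e .
\]
Indeed, the difference of the two sides is annihilated by $|1-z|^{2R}$, so it is a polynomial in $t$. The generating function of its right half has no pole at $1$, since a shift by $8$ eventually negates $\hat c$. So the polynomial is zero.

Let
\[
E=\big((1-z_1)(1-z_2)\big)^{L/2-R}\sum_{\min(i,j)=0,\ |i-j|\le2G}e(j-i)z_1^iz_2^j ,
\]
and let $\cE$ be the restriction of $(0,E,0)$ to span at most $G$. Put $\xi=\zeta^H$. Then there is a finitely supported $\Psi$ with
\begin{equation}\label{eq:psi}
\frac{1-\xi^2}{1-\zeta^d}\big(\Phi(\bB)-\Phi(\bA)-\cE\big)-\xi^2\Phi(U)=(1-\zeta)\Psi,
\end{equation}
because all sums over translates vanish on the left side.

Let $V=\bA U^{N-1}$, $V'=\bB U^{N-1}$, and $\Psi'=\Phi(U)-\Phi(\bA)$, where $N$ is chosen below. Expanding and using \eqref{eq:psi} gives
\begin{equation}\label{eq:comm}
\Phi(V'V)-\Phi(VV')=(1-\xi^{2N})\cE+(1-\zeta^d)\Xi,\qquad
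\Xi=(1-\xi^{2N})\frac{1-\zeta}{1-\xi^2}\Psi+\xi^{2N}\Psi' .
\end{equation}
We will use the words $V^KV'$ and $V'V^K$. They have the forms $\bA W\bB U^{N-1}$ and $\bB W\bA U^{N-1}$ with a common middle part $W$. The difference $\Phi(V'V^K)-\Phi(V^KV')$ is \eqref{eq:comm} multiplied by $\Pi=\sum_{j=0}^{K-1}\xi^{2Nj}$.

\emph{Step 2: Cancelling $\Xi$.} For each switch $\iota=(\omega,\omega')$, choose a place where it occurs in the de Bruijn sequence. Replacing $\omega$ by $\omega'$ there in the first half of $U$ changes $\Phi(U)$ by some $\Theta_\iota$. The reverse replacement in the second half changes it by $-\xi\Theta_\iota$. By Lemma \ref{lem:process}(a), the effects of switches in different cells add.

Let $\cT$ be the $\QQ[\zeta^{\pm1}]$-module of triples $(F_1,F_2,F_3)$ of permutation-invariant Laurent polynomials, supported on span at most $G$, whose coefficients satisfy
\[
(\nabla_1\nabla_2F_2)(i,i)=0,\qquad(\nabla_1\nabla_2F_3)(i,i,j)=F_1(j)\quad\text{for }|i-j|\le G-R .
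\]
Since $x_i^2=1$, the change caused by replacing a stretch of a two-sided word by another with the same length and end states lies in $\cT$. So $\cT$ contains all $\Theta_\iota$, the triple $\Psi'$, and the left side of \eqref{eq:comm}. It also contains $\cE$, which is supported far from the diagonal. A triple lies in $\cT$ whenever its product with a nonzero polynomial in $\zeta$ does. Therefore $\Psi\in\cT$.

Given an elementary product of order $s$, sum $\Phi$ over the cells of Lemma \ref{lem:process}(c) with weights $\epsilon_1\cdots\epsilon_s$. The result is a sum of $2^{s-1}$ translates of the $\Theta_\iota$. Its components of order less than $s$ vanish, and its component of order $s$ is $2^s$ times the sum of the product over all permutations of the variables. By Lemma \ref{lem:decomp}, we can subtract such sums from an element of $\cT$ to remove $F_1$, then $F_2$, and then $F_3$, on span at most $G/2$. The hypothesis holds for $F_3$ because $F_1$ is zero by then. Hence, on span at most $G/2$,
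\[
\Psi=\sum_\iota\psi_\iota(\zeta)\Theta_\iota,\qquad\Psi'=\sum_\iota\psi'_\iota(\zeta)\Theta_\iota ,
\]
where the Laurent polynomials $\psi_\iota,\psi'_\iota$ have exponents $O(H)$, norms $H^{O(1)}$, and bounded denominators.

Now work modulo $(1-\zeta)^M$, and expand $\zeta=\xi^{1/H}$ in powers of $\xi-1$. This writes $\frac{1-\zeta}{1-\xi^2}\psi_\iota$ and $\psi'_\iota$ as integer polynomials in $\xi$ of degree less than $M$, divided by a common integer $D$. Both $D$ and the norms are $H^{O_M(1)}$. Take $K=D\cdot M!$. Then $\Pi$ is congruent to $\sum_{j<M}\binom K{j+1}(\xi^{2N}-1)^j$, and $D$ divides these binomial coefficients. So $\Pi\Xi$ is congruent to $\sum_\iota g_\iota(\xi)\Theta_\iota$ on span at most $G/2$. Here each $g_\iota$ is an integer polynomial of degree less than $2NM+M$, and $\|g_\iota\|\le H^{O_M(1)}$ uniformly in $N$.

The word $V^K$ consists of $2NK$ halves of length $H$, of which $2K$ belong to copies of $\bA$. In any other half, with index $j$, the switch $\iota$ or its reverse is available and has effect $(-\xi)^j\Theta_\iota$. Choose $N=H^{O_M(1)}$ large enough. By Lemma \ref{lem:round}(a), for each $\iota$ there is a set of these halves whose effects add up to $g_\iota\Theta_\iota$ modulo $(1-\xi)^M$.

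Perform all these switches in the common part $W$ of both words, and call the results $x'$ and $y'$. Since $W$ lies $d$ places further right in the second word, the switches cancel the term $(1-\zeta^d)\Pi\Xi$. Thus for some $\Upsilon$,
\begin{equation}\label{eq:final}
\Phi(y')-\Phi(x')=(1-\xi^{2NK})\cE+(1-\zeta)^M\Upsilon\qquad\text{on span at most }G/2 .
\end{equation}
The words differ within the first pair of Lemma \ref{lem:gadget}. They are related by $2(3152+80)=6464$ insertions and as many deletions.

\emph{Step 3: The deletion channel.} Append $U$ to $x'$ and $y'$, and connect both ends to the background. This gives two-sided words $x,y$ that equal the background outside a \emph{core} of length at most $G^\kappa$, where $\kappa\ge1$ depends only on $M$. Given $n$, take the largest permitted $\tau$ with $G^\kappa\le n^{1/4}$. Then $G\ge n^{1/(5\kappa)}$ for large $n$. Translate the core to position $n/2$, and let $\x,\y$ be the restrictions to $[1,n]$. Since $\Upsilon$ is obtained by taking partial sums $M$ times, $\|\Upsilon\|\le n^{M/4+O(1)}$.

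Let $B(t,j)=\binom tjp^jq^{t-j}$. For $s\le3$ and $j_1<\cdots<j_s\le m$, the expectation of $\tilde X_{j_1}\cdots\tilde X_{j_s}$ restricted to the event that the trace has length $m$ equals
\begin{equation}\label{eq:kernel}
\sum_{i_1,\ldots,i_s}\cK(i)\,x_{i_1}\cdots x_{i_s},\qquad
\cK(i)=p^s\prod_{h=0}^sB(i_{h+1}-i_h-1,\ j_{h+1}-j_h-1).
\end{equation}
Here $i_0=j_0=0$, $i_{s+1}=n+1$, $j_{s+1}=m+1$, and $\cK=0$ unless $0<i_1<\cdots<i_s\le n$. The length of the trace has the same law for both strings. So $\Delta_3$ is at most $O(n)$ times the largest difference between the values of \eqref{eq:kernel} for $\x$ and $\y$.

The number $B(t,j)$ is a Fourier coefficient of $(q+pe^{i\theta})^t$. Hence its $r$-th difference in $t$ has absolute value at most
\begin{equation}\label{eq:smooth}
\max_\theta|e^{i\theta}-1|^r\,|q+pe^{i\theta}|^t=O(t^{-r/2}).
\end{equation}
Sum by parts $R$ times in each variable. The difference to be bounded becomes $\sum_i\cK^*(i)(\prod_h\hat y_{i_h}-\prod_h\hat x_{i_h})$, where $\cK^*$ is the corresponding mixed difference of $\cK$. Call an index \emph{outer} if it is more than $n/3$ away from $n/2$. There $\hat x=\hat y$. Fix which coordinates are outer and their values, in one of $n^{O(1)}$ ways, and sum over the remaining coordinates. A nonzero term has one of these in the core.

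Suppose that the remaining indices have span greater than $G/2$. Then some index is at distance at least $G/4$ from all other indices and from both ends of the string. If there is no outer index, take the least or the greatest one. Otherwise only two indices remain, and we take one in the core. So $\cK^*=O(G^{-R/2})$ by \eqref{eq:smooth}.

On span at most $G/2$, use \eqref{eq:final}. Translating all remaining indices together changes only gaps of length at least $n/4$. By summation by parts and \eqref{eq:smooth}, the term with $\Upsilon$ contributes $O(n^{-M/2}\|\Upsilon\|)$. In the term with $\cE$, we may restore the whole of $E$, because $\cK^*=O(G^{-R/2})$ on the added tuples. The two indices of $E$ are at least $\tau/3$ apart. Summing by parts $L/2-R\ge L/4$ more times in one of them gains a factor $O(\tau^{-L/8})$. Altogether,
\[
\Delta_3(\x,\y)\le n^{O(1)}\big(n^{-M/4}+G^{-R/2}+G^{-L/(8R)}\big),\qquad G\ge n^{1/(5\kappa)} .
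\]
Choosing $M$, then $R$, and then $L$ large enough proves Theorem \ref{thm:lower}.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
Extend strings by zeros in both directions. We first show that there is $M=M(k)$ such that any distinct $\x\in\cB_k(\y)$ of equal length satisfy
\begin{equation}\label{eq:power}
\sum_ii^a\Big(\prod_{t\in J}x_{i+t}-\prod_{t\in J}y_{i+t}\Big)\ne0
\quad\text{for some }0\le a\le M\text{ and }J\subseteq[0,M]\text{ with }1\le|J|\le4 .
\end{equation}

Suppose instead that there is a counterexample for every $M$. Recode the symbols as $\pm1$, which preserves degrees, and let $M\to\infty$, passing to subsequences freely. Merge edit positions that stay at bounded distance. This gives \emph{cuts} $t_1<\cdots<t_r$ with $t_{j+1}-t_j\to\infty$, fixed shifts $d_j$ with $|d_j|\le k$ and $d_0=d_r=0$, and a constant $w$. They satisfy $y_i=x_{i+d_j}$ whenever $i\in I_j=[t_j,t_{j+1})$ is more than $w$ away from the cuts. Here $t_0=-\infty$ and $t_{r+1}=\infty$. We may also assume that $\x$ and $\y$, seen from each cut, converge coordinatewise.

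Let $T$ be the shift. For a fixed polynomial $f$ of degree at most four, define
\[
g_f(i)=\sum_{i'<i}\big(f(T^{i'}\y)-f(T^{i'}\x)\big).
\]
For large $M$, the sequence $g_f$ is finitely supported and orthogonal to all polynomials in $i$ of any fixed degree. By telescoping, it is uniformly bounded, and on $I_j$ outside a bounded neighborhood of the cuts,
\begin{equation}\label{eq:tele}
g_f(i)=\sum_{e=0}^{d_j-1}f(T^{i+e}\x)-c_j(f).
\end{equation}
For $d_j<0$ the sum means $-\sum_{e=d_j}^{-1}$. The constant $c_j(f)$ is a signed sum of values of $f$ near the cuts. So it is eventually independent of $M$, and it is an integer when $f$ has integer coefficients. Also $c_0=c_r=0$.

As in \cite{SB20,GSZ}, we will count sign changes. If $g_f$ has a bounded number of them, then $g_f=0$ for large $M$, as one sees by testing it against a polynomial with the same signs.

\emph{Step 1: Few quadratic functions.} Let $f$ be a polynomial of degree at most two in $x_0,\ldots,x_{D-1}$ that vanishes at $T^i\x$ and $T^i\y$ for all $i$ within $D+w+k$ of a cut. These are $O(D)$ linear conditions, eventually independent of $M$. For $f^2$, equation \eqref{eq:tele} holds on all of $I_j$ with $c_j(f^2)=0$. So $g_{f^2}$ has at most $r$ sign changes and is zero. Hence $f(T^i\x)=0$ throughout every $I_j$ with $d_j\ne0$. Every limit of the empirical measures $|I_j|^{-1}\sum_{i\in I_j}\delta_{T^i\x}$ of such an interval therefore satisfies Lemma \ref{lem:rigid}(a).

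\emph{Step 2: Every interval is null.} Call $I_j$ \emph{null} if $c_j$ vanishes on $\cI_P$ for some $P$, and fix one $P$ that works for all null intervals. Suppose that some interval is not null. Let $I_j$ be a longest such interval, $N$ its length, and $\mu$ a limit of its empirical measures.

Let $f\in\cI_P$. Choose a positive integer combination $h$ of squares $(x_t-x_{t+P})^2$ with $|f|\le h$. Rescale by $s=(i-t_j)/N$, and let $s_1,\ldots,s_r$ be the rescaled cuts. Each may be assumed to converge or to tend to $\pm\infty$. Call $i$ \emph{bad} if $|s-s_l|\le1$ for some $l$, and \emph{good} otherwise. There are $O(N)$ bad points. Good points lie in null intervals, far from the cuts. There, by \eqref{eq:tele}, $|g_f|\le|g_h|$, and $g_h$ has one sign on each interval.

Let $\sigma(s)=\pm\prod(s-s_l)/(1+|s_l|)$, where the product is over a set of cuts chosen so that $\sigma g_h\ge0$ at good points. This polynomial converges to a nonzero polynomial. Fix an integer $b$, and let $\chi(s)=\prod(1-s/s_l)^{e_l}$ over the divergent cuts. Take these in increasing order of $|s_l|$, and let each $e_l$ be even and greater than $2b+r$ plus the sum of the earlier exponents. Then $\chi\to1$ on compact sets, while $s^{2b}\sigma\chi\to0$ uniformly within distance $1$ of the divergent cuts.

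Choose $\rho$ so that the bad points near convergent cuts have $|s|\le\rho/2$. Testing $g_h$ against $(s/\rho)^{2b}\sigma\chi$ gives
\[
\frac1N\sum_{i\text{ good}}|g_h\sigma|\,\chi\,(s/\rho)^{2b}\le O(4^{-b})+o(1),
\]
with an implied constant independent of $b$. A polynomial $Q$ of degree at most $2b$ satisfies $|Q(s)|\le C_Q(s/\rho)^{2b}$ for $|s|\ge\rho$, with $C_Q$ independent of $b$. So testing $g_f$ against $Q\sigma\chi$ gives
\[
\Big|\frac1N\sum_{|s|\le\rho}g_f\,Q\sigma\Big|\le O(C_Q4^{-b})+o(1).
\]
As $b$ is arbitrary, the left side tends to zero for every $Q$. The multiples of a nonzero polynomial are dense in $L^1[-\rho,\rho]$, and $g_f$ is bounded. Approximating the indicator of $[0,1]$, we obtain $N^{-1}\sum_{i\in I_j}g_f(i)\to0$. By \eqref{eq:tele},
\[
c_j(f)=d_j\int f\,d\mu\qquad\text{for all }f\in\cI_P .
\]
If $d_j=0$, then $I_j$ is null. Otherwise Lemma \ref{lem:rigid} applies and gives a period $P'$, which we may take to be a multiple of $P$. Then $c_j$ vanishes on $\cI_{P'}$. Both cases contradict the choice of $I_j$.

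So all intervals are null. For $h=(x_0-x_P)^2$, the sequence $g_h$ has a bounded number of sign changes and hence is zero. Thus $x_ix_{i+P}=y_iy_{i+P}$ for all $i$. The strings agree far to the left, so $\x=\y$. This contradiction proves \eqref{eq:power}.

\emph{Step 3: The deletion channel.} Return to the symbols $0,1$. Let $s=|J|$ and $i_0=0$, and put
\[
F(z_1,\ldots,z_s)=\sum_{1\le i_1<\cdots<i_s\le n}\Big(\prod_hx_{i_h}-\prod_hy_{i_h}\Big)\prod_hz_h^{i_h-i_{h-1}-1}.
\]
Applying the binomial theorem to each gap gives the multi-bit identity of \cite{Chase,Smooth}. With $j_0=0$, it reads
\[
p^sF(q+pw_1,\ldots,q+pw_s)=\sum_{j_1<\cdots<j_s}\big(\Pr[\tilde X_{j_h}=1\ \forall h]-\Pr[\tilde Y_{j_h}=1\ \forall h]\big)\prod_hw_h^{j_h-j_{h-1}-1}.
\]
By \eqref{eq:power}, for some $a\le M$ the polynomial $F_a=n^{-a-1}\partial_{z_1}^aF(1,z_2,\ldots,z_s)$ has a coefficient of degree at most $M$ with absolute value at least $n^{-a-1}$. All its coefficients have absolute value at most $1$, so it is bounded when all $|z_h|\le(1+q)/2$.

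Following \cite{SB}, take $z_1$ on the small circle $|z_1-1|=p/n$. The identity and Cauchy's estimate give $|F_a|=O(n^3\Delta_4)$ when all $|z_h-q|\le p$. Apply the two-constants theorem in each variable in turn, in the disk of radius $(1+q)/2$ with a small disk around $q$ removed. It gives $|F_a|=O((n^3\Delta_4)^\theta)$ when all $|z_h|\le1/4$, for some $\theta=\theta(q)>0$. By Cauchy's estimate again, $n^{-a-1}=O((n^3\Delta_4)^\theta)$. This proves Theorem \ref{thm:upper}.

\section{Proof of Lemma \ref{lem:gadget}}\label{sec:gadget}
We use words $\ba$ that equal the background outside boundedly many segments $[j\tau,(j+1)\tau)$. On segment $j$, the word repeats a fixed word $Y_j$ of length $b$ and sum zero, except that the first period is replaced by a fixed word $Y'_j$. With $\lambda_j=Y_j/(1-z^b)$, the difference between $\ba$ and the background is the template
\[
A=\sum_j(\lambda_j-\lambda_{j-1}+Y'_j-Y_j)Z^j .
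\]
By Lemma \ref{lem:round}(b) with $r=L+1$, we can prescribe, up to congruence, any $\lambda_j\in\cO$ and any even $Y'_j-Y_j$. This gives the following rule.
\begin{quote}
$(*)$ If a template involves only $Z^{j_0},\ldots,Z^{j_1}$, where $j_0<j_1$, and has even total, then we can add a congruent template to $A$ by rewriting $[j_0\tau,j_1\tau)$.
\end{quote}
Let $\mathfrak a$ be the ideal of templates generated by $(1-z)^L$ and $(1-Z)^{2R}$. Reduction modulo $(1-Z)^{2R}$ moves any template onto any $2R$ consecutive powers of $Z$ and preserves its total.

\emph{Step 1: Short lags.} Let $m=10R$, and place $14$ \emph{sites} at $m\tau,2m\tau,\ldots,14m\tau$. The two segments adjacent to a site form its \emph{context}, and are never rewritten. Each letter $P$ gets two of the first twelve sites, both with context $\cdots PPP\cdots$. At one we insert $P$, and at the other we insert $(P,P,-P)$. Sites $13$ and $14$ have alternating context. At site $13$, one pair ${+}{-}$ is reversed in $\bb$ only. At site $14$, one such pair is reversed in $\ba$ only. Elsewhere $\ba$ starts as the background. This takes $98$ insertions and $2$ deletions.

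For $|t|\le\tau/2$, the flux is the sum of the contributions of the sites, each computed in its periodic context. Inserting $+$ into a run of $+$ has flux $1$ at every lag. Inserting ${+}{+}{-}$ has flux $3$ at lag $0$ and $-1$ elsewhere. So the two sites of $P$ contribute $4|P|^2$. Sites $13$ and $14$ cancel. Hence the flux $c$ of this pair agrees with $96\pi$ for $|t|\le\tau/2$.

The difference between $\bb$ and the background is also a template $B$. Multiplying by $1-z^b$ shows that $B_j=z^{d_j}A_j$ away from the sites, where $d_j$ is the net number of symbols inserted before $j\tau$. At a site, $A_j$ and $B_j$ are polynomials vanishing at $1$. Thus all coefficients of $B-A$ vanish at $1$.

\emph{Step 2: Divisibility.} Evaluated at $Z=z^\tau$, both $A$ and $B-A$ are Laurent polynomials with even coefficients. Moreover $1-u$ divides $B-A$. Indeed, on each residue class modulo $4$, the inserted letters sum to zero, the two reversals cancel, and a period of the background sums to zero. Since $\tau$ is sufficiently divisible, the templates
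\[
F_1=(B-A-\rho)/(1-u)\qquad\text{and}\qquad F_0=-A-F_1
\]
have even totals. By $(*)$, add a reduction of $F_0$ before site $1$. Add a reduction of $F_1$ between sites $1$ and $2$, where $d_j=4$ if a single letter is inserted at site $1$. Modulo $\mathfrak a$, this adds $F_0+F_1$ to $A$ and $F_0+uF_1$ to $B$. So now $A\in\mathfrak a$ and $B-\rho\in\mathfrak a$.

\emph{Step 3: The choice of $\alpha$.} The flux $c$ is $|B|^2-|A|^2$ plus a sequence that is negated by a shift by $8$. The symmetric sequence $96\Gamma-c$ vanishes for $|t|\le\tau/2$. Let $\delta$ be the generating function of its part with $t>0$. Multiplying by $(1-z^b)^2$ separates the powers of $Z$, and shows that $\delta$ is a template in positive powers of $Z$ with
\[
\delta+\bar\delta=96\Gamma-|B|^2+|A|^2 .
\]
The coefficients of $\delta$ vanish at $1$. Also $\delta+\bar\delta\in\mathfrak a$, since $S\in\mathfrak a$.

First take $\alpha=0$, and let $F$ be the total of $\delta$. Then $F+\bar F\equiv0$, and $F'(1)$ is the derivative of $\delta|_{Z=z^\tau}$ at $1$. The contribution of $96\Gamma$ to this derivative is an integer, because $96\pi$ has integer coefficients and the other coefficients of $\Gamma$ vanish to second order. The contribution of $c$ lies in $\frac12\ZZ$, because $(1+z^8)\sum_{t>0}c(t)z^t\in\ZZ[z]$. So $\lambda=F'(1)/2$ lies in $\frac14\ZZ$. Choose an antisymmetric Laurent polynomial $\alpha$ with
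\[
96\alpha\equiv\lambda(z-z^{-1})-(F-\bar F)/2 .
\]
Its derivative at $1$ is zero, so by antisymmetry it is admissible. It adds $96\alpha$ to the total of $\delta$, which becomes congruent to $\lambda(z-z^{-1})$.

\emph{Step 4: Moving the error into $\mathfrak a$.} Choose $\delta^\circ$ on the powers $Z,\ldots,Z^{2R}$, with $\delta^\circ-\delta\in\mathfrak a$ and with total exactly $\lambda(z-z^{-1})$. Its coefficients vanish at $1$. Near site $13$ we have $d_j=96$. The template $z^{-96}B-A$ has coefficient $\gamma=2(z-1)$ at $Z^{13m}$. Its other terms are at least $m$ powers away, and their coefficients vanish at $1$. Let
\[
V=16Z^{13m}(\delta^\circ+\bar\delta^\circ)/\bar\gamma .
\]
The halves of $V$ on the two sides of site $13$ have totals $\mp8\lambda(1+z)$, which are even. So by $(*)$ we can add $V$ to $A$, and thereby $z^{96}V$ to $B$.

This adds $V\cdot\overline{(z^{-96}B-A)}$ and its conjugate to $|B|^2-|A|^2$. The term $\gamma Z^{13m}$ contributes $32(\delta^\circ+\bar\delta^\circ)$. Each of the other terms contributes an element of $\mathfrak a$ in positive powers of $Z$, together with its conjugate.

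Take this modified pair and $31$ copies of the unmodified pair. The part with $t>0$ of $3072\Gamma$ minus their total flux is a template in $\mathfrak a$, in positive powers of $Z$, whose coefficients vanish at $1$. By polynomial division, it is congruent to $(z^{16}-1)(1-Z)^{2R}W$ for a template $W$ in positive powers of $Z$.

\emph{Step 5: The last pair.} Start from the background. By $(*)$, add $F_+\equiv(1-Z)^RW$ to the right of $\tau$, and $F_-\equiv(1-Z^{-1})^R$ to the left of $0$. Both totals are even. Insert one period of the background at $\tau/2$, and delete one period to the right of $F_+$. The flux of this pair is $(z^{16}-1)F_+\bar F_-$ plus its conjugate. It vanishes for $|t|\le\tau/2$ and cancels the remaining error up to congruence. This proves (c).

The edits number $32\cdot98+16=3152$ insertions and $32\cdot2+16=80$ deletions, which gives (b). All the final templates $A,B$ lie in the ideal generated by $(1-z)^R$ and $(1-Z)^R$. In the first pair, $\bb$ has a letter $-P$ where $\ba$ has $P$. This gives (a).

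\section{Proof of Lemma \ref{lem:process}}\label{sec:process}
The word $X$ is a sum of independent parts of mean zero on disjoint sets of positions. Carriers maintain the state, control blocks provide the switches, and free letters supply most of the correlation. By the \emph{correlation} of a part we mean its second moments averaged over translations.

\emph{Step 1: Carriers.} Let $g=1/(1+z^2)$. For every $m\ge1$, the substitution $z\mapsto z^m$ is an automorphism of $\QQ[z]/(1-z)^L$. So there is $D\ge1$ with $Dg\equiv zh(z^2)$ for some $h\in\ZZ[z]$. Split the even positions into $2D+1$ classes modulo $4D+2$. By Lemma \ref{lem:round}(b), each class supports a periodic $\pm1$ sequence whose right half has generating function congruent to $g$.

Cut $\ZZ$ into blocks of sufficiently divisible length $b$. Independently in each block $j$, multiply the $2D+1$ sequences by random signs. Their sum $\xi_j$ is $1-2D$ with probability $1/(2D)$ and is $1$ otherwise, and the signs are uniform given their sum. Each sign has mean zero.

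Fix words $Y\equiv2h$ and $Y'\equiv0$ of length $b/2$. On the odd positions of block $j$, write $Y\cdot(\xi_{j-1}-\xi_j)/(2D)$ if $\xi_{j-1}\ne\xi_j$. Otherwise write $Y'$ times a fresh fair sign. The resulting word $\nu$ has mean zero, and its $j$-th block is congruent to $\xi_{j-1}g-z^b\xi_jg$. By \eqref{eq:hat} with $L$ in place of $R$, $\nu$ is $(1-z)^L$ times a finitely dependent sequence of mean zero. So its correlation $a_\nu$ is a Laurent polynomial with $a_\nu\equiv0$.

Let $\Lambda$ be a large constant with $\Lambda-1$ sufficiently divisible, so that $g(u^\Lambda)-g(u)$ is even. In Steps 1--3, the constants in $O(1/\Lambda)$ do not depend on $\Lambda$ or $\alpha$. Divide the positions of $X$ into \emph{slots} of length four, and into \emph{frames} of $\Lambda$ slots. In the first two slots of frame $i$, write $\nu_iP_0$ and $-\nu'_iP_0$, where $\nu'$ is an independent copy of $\nu$.

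At the block boundaries these two carriers have the state $P_0\cdot(\xi_j-u\xi'_j)\,g(u^\Lambda)$. It differs from $\beta$ by an even element. Their correlation is $a_1=|P_0|^2a_\nu(u^\Lambda)/(2\Lambda)\equiv0$. The averaged third moments of their hats cancel, since one carrier is a negated translate of the other in law.

\emph{Step 2: Control blocks.} Let $H_0=2\Lambda^4G$. In every frame within positions $[2G,4G)$ of a cell, reserve a \emph{control block} after the first two slots. Its length $b_c$ lies in $[3\Lambda,4\Lambda-8]$ and is sufficiently divisible in terms of $R$. It holds a random word $W$. With probability $1/2$, $W$ is uniform among the words divisible by $(1-z)^R$. Otherwise it is $\pm T_R$, with a fair sign and with each symbol repeated $b_c/2^R$ times. The second case shows that $\E|W|^2/|1-z|^{2R}$ has value $\Omega(\Lambda^{2R+2})$ at $1$.

Let $f=1+\sum_{j\ge1}f_j(z^j+z^{-j})$ be a rational Laurent polynomial with $\|f-1\|\le1/2$. Divide the control blocks into groups of a sufficiently divisible constant size, and treat the groups independently. With probability $2|f_j|$, match the blocks of a group in pairs $j$ frames apart, and let the second of each pair be $\operatorname{sign}(f_j)$ times the first. With the remaining probability, keep all blocks independent. The correlation of this part is
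\[
a_0=\E|W|^2\,f(u^\Lambda)/(4\Lambda^5).
\]
Since $\Lambda^{2R-3}\to\infty$, we can choose $\rho$ so that the ratio of $|\rho|^2/96$ to $\E|W|^2/(4\Lambda^5)$ has value $1+o(1)$ at $1$ as $\Lambda\to\infty$. Apply Lemma \ref{lem:round}(c) to this ratio minus $1$, with $m$ a multiple of $4\Lambda$, and symmetrize. This gives $f$ with $a_0\equiv|\rho|^2/96$. Also $\|W/(1-z)\|\le(4\Lambda)^2$, so $a_0/|1-z|^2$ has norm $O(1/\Lambda)$. The same bound holds for $a_1/|1-z|^2$.

\emph{Step 3: Free letters.} Cut the cells into \emph{periods} of length $2^{R+1}\tau$. Fill the unused slots in the first $2\tau$ positions of a period with random letters, forming a polynomial $w$. Then fill the unused slots of the whole period according to $w\,T_R(Z^2)$. The correlation of this part is $a_2S$, where $a_2$ is the average of $\E|w|^2/(2\tau)$ over the periods.

By Lemma \ref{lem:round}(c), there is an antisymmetric $\alpha'\equiv\alpha$ such that $\alpha'/|1-z|^2$ is a Laurent polynomial of norm at most $1/\Lambda$. We will arrange that
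\begin{equation}\label{eq:free}
a_2=\pi-a_0-a_1+\alpha'\cdot(Z-Z^{-1}).
\end{equation}
Then the correlation $a_0+a_1+a_2S$ of $X$ has $Z^0$ coefficient $\pi$ and is congruent to $\Gamma$, so it matches $\Gamma$.

Independent uniform letters give $a_2=\phi\pi$, where $\phi=1-O(1/\Lambda)$ is the fraction of unused slots. The right side of \eqref{eq:free} exceeds this by $|1-z|^2\eta$, where $\eta$ is symmetric and $\|\eta\|=O(1/\Lambda)$. The constant term of a correlation is the density of its positions, so $|1-z|^2\eta$ has constant term zero. That is, $\eta_0=\eta_1$. Hence $\eta$ is a combination of $z^{-1}+1+z$ and of polynomials $z^t+z^{-t}$ with $t\ge2$, where $t=O(1)$ or $t=\tau+O(1)$.

In each period without control blocks, divide the slots of $w$ into \emph{tiles}. A tile consists of the unused slots in a large constant number of consecutive frames among the first $\tau$ positions, together with their translates by $\tau$. We can change the law of the tiles in two ways.
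\begin{itemize}
\item Move probability between the letters $\pm P_0$ and $\pm P_1$, where $P_1=1+z-z^2-z^3$. We have $|P_1|^2-|P_0|^2=4|1-z|^2(z^{-1}+1+z)$.
\item Write $t=4m+j'-j$ with $m\ge1$ and $j,j'\in\{0,1,2\}$. Match at least half of the slots of the tile in pairs $m$ slots apart. Give each pair of letters $(P,P')$ the density $1\pm(P[j]-P[j+1])(P'[j']-P'[j'+1])/4$, where $P[j]$ is the $j$-th entry. For a uniform letter, $\E[(P[j]-P[j+1])P]=\frac43z^j(1-z)$. So each pair adds $\pm\frac49|1-z|^2(z^t+z^{-t})$ to $\E|w|^2$.
\end{itemize}
Thus $a_2/|1-z|^2$ can be moved in each required direction, with either sign, by at least an absolute constant. Since $\|\eta\|=O(1/\Lambda)$, a mixture of these laws and the uniform law, chosen independently in each tile, achieves \eqref{eq:free}. All these laws are rational, independent of $\tau$, and invariant under negation.

\emph{Step 4: Seeds.} Each control group, and each tile multiplied by $T_R(Z^2)$, is divisible by $(1-z)^R$. So these parts do not affect the states at the ends of the cells, and $\hat X$ is the sum of their quotients and of the hats of the carriers. Their total in one period is an $R$-fold partial sum of $O(\tau)$ terms in $\{0,\pm1\}$, hence $O(G)$. Being invariant under negation, they have no third moments. This proves (a) and (b) for fully independent choices.

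A cell uses $O(G)$ independent choices, one for each carrier block, control group, and tile. Each is a function of a uniform element of $\ZZ/m_0\ZZ$, for a constant $m_0$. We reduce the randomness with the following result.

\begin{proposition}[{\cite[Thm.~1.1]{KLP}}]
There is an absolute constant $c$ such that, for all $m_0\ge2$ and $1\le t\le\ell$, some subset of $(\ZZ/m_0\ZZ)^\ell$ of size at most $(cm_0\ell/t)^{ct}$ is uniformly distributed on every $t$ coordinates.
\end{proposition}

Take $t=6$. Let $\Sigma$ list all sums of an element of this subset and a vector with at most three nonzero coordinates. Then $\Sigma$ is still uniform on every six coordinates, and $|\Sigma|=G^{O(1)}$. Each entry of $\hat X$ is a sum of functions of at most two choices. So its moments of order at most three are unchanged.

Finally, control blocks fill at least $3/4$ of each frame in $[2G,4G)$, and $\Lambda$ is large compared with $w_R$. By a union bound, some translation puts each of $v_1,\ldots,v_s$ inside a control block. By Lemma \ref{lem:round}(b), these blocks can be filled with words divisible by $(1-z)^R$ that agree with the $v_h$ on their supports. Negating any $v_h$ preserves divisibility. All these fillings have positive probability, and they involve at most three control groups. So they occur in $\Sigma$ with everything else held fixed, which proves (c).

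\section{Proof of Lemma \ref{lem:rigid}}\label{sec:rigid}
We use Helson's theorem. Other spectral conditions that force a finitely valued process to be periodic are discussed in \cite{BSW}.

\begin{proposition}[\cite{Helson}; see also {\cite[Ch.~3]{Rudin}}]\label{prop:helson}
If the Fourier coefficients of a finite measure on the circle are integers, then they agree with a periodic sequence outside a finite set.
\end{proposition}

By (b) and Proposition \ref{prop:helson}, applied to the correlations of $x_0-x_P$, the spectral measure of $x_0$ is absolutely continuous apart from finitely many atoms at roots of unity. Replace $P$ by a suitable multiple and the process by $(x_{iP})_{i\in\ZZ}$. It suffices to treat the new process. So we may assume that $P=1$ and that the only possible atom is at $1$. Then $\eta=x_0-x_{-1}$ has absolutely continuous spectrum. As $t\to\infty$, $x_{-t}$ converges weakly to $\bar x$, the conditional expectation of $x_0$ given the invariant sets.

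Let $\Omega$ be the support of $\mu$, and write $Tf=f\circ T$. Let $\mathcal V$ be the $\QQ[T^{\pm1}]$-module of functions on $\Omega$ generated by $v_t=\eta\,x_{-t}$ for $t\ge1$. By (a), it has finite rank. By (b), all inner products $\langle v_t,T^iv_{t'}\rangle$ lie in $d^{-1}\ZZ$.

Take a maximal independent family among the $v_t$. Multiply its members by a suitable $1-T^m$, so that by Proposition \ref{prop:helson} their correlations have finite support. Call the results $b_1,\ldots,b_r$, and let $\mathcal V_0$ be the module they generate. Their spectral densities are bounded, so $\sum_i\langle v,T^ib_e\rangle^2=O(\|v\|_2^2)$. Hence
\[
p_e(v)=\sum_i\langle v,T^ib_e\rangle T^i
\]
defines a module homomorphism $\mathcal V\to\QQ[T^{\pm1}]$. Each $p_e(v_t)$ has a bounded number of terms, with coefficients in a fixed finite set.

An element of $\mathcal V_0$ killed by all $p_e$ is orthogonal to itself and so is zero. Therefore $Q=\det(p_e(b_{e'}))$ is nonzero. By Cramer's rule, there are $a_e\in\mathcal V_0$ such that $Qv-\sum_ep_e(v)a_e$ is a torsion element for every $v\in\mathcal V$. Group the terms of the $p_e(v_t)$ whose exponents stay at bounded distance. Then every sequence of $t$ tending to infinity has a subsequence along which
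\begin{equation}\label{eq:cluster}
Qv_t=f_0+\sum_{l=1}^{\ell}T^{n_l(t)}f_l+\text{torsion}.
\end{equation}
Here $f_0,\ldots,f_\ell\in\mathcal V_0$ are fixed, and all $n_l$ and all differences $n_l-n_{l'}$ with $l\ne l'$ tend to $\pm\infty$.

Project \eqref{eq:cluster} onto the absolutely continuous subspace, which kills torsion elements, and take weak limits. Multiplication by $\bar x$ commutes with $T$, so it preserves that subspace. We obtain
\[
f_0=\bar x\cdot Q\eta\qquad\text{almost everywhere}.
\]
In particular, $f_0$ does not depend on the subsequence. Where $|\bar x|=1$, the sequence is almost surely constant and $Q\eta=0$. The functions $f_0$ and $Q\eta$ depend on finitely many coordinates. It follows that
\begin{equation}\label{eq:zeros}
\text{for }\epsilon=\pm1,\text{ the functions }\epsilon Q\eta-f_0\text{ and }Q\eta\text{ have the same zeros in }\Omega .
\end{equation}

Suppose that $\omega,\omega'\in\Omega$ agree at all negative coordinates and differ at $0$. For $f$ depending on finitely many coordinates, define the formal Laurent series
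\[
\phi(f)=\sum_i\big(f(T^i\omega)-f(T^i\omega')\big)z^i .
\]
Then $\phi(Tf)=z^{-1}\phi(f)$, so $\phi$ kills torsion elements. Also $\phi(v_t)$ is a power series with constant term $(\omega_0-\omega'_0)\,\omega_{-t}$.

Apply $\phi$ to \eqref{eq:cluster}. The lowest exponent on the left does not depend on $t$. The lowest exponents of the nonzero terms on the right move apart, so they cannot cancel. Hence $\phi(f_l)=0$ whenever $n_l\to+\infty$, and the other terms with $l\ge1$ tend to zero coefficientwise. Since this holds along a subsequence of any sequence,
\begin{equation}\label{eq:limit}
Q(1/z)\,\phi(v_t)\to\phi(f_0)\qquad\text{coefficientwise as }t\to\infty .
\end{equation}
The lowest coefficient shows that $\omega_{-t}$ is eventually equal to a constant $\epsilon$.

So $\Omega$ contains the constant sequence $\epsilon$. One of $\omega,\omega'$ is not constant. After shifting it, we may therefore choose a new pair in which $\omega'$ is constantly $\epsilon$. For this pair $\phi(v_t)\to\epsilon\phi(\eta)$, and \eqref{eq:limit} gives $\phi(\epsilon Q\eta-f_0)=0$. By \eqref{eq:zeros}, the function $\epsilon Q\eta-f_0$ vanishes at $\omega'$, and hence on the whole orbit of $\omega$. By \eqref{eq:zeros} again, so does $Q\eta$. Thus $Q(1/z)\phi(\eta)=0$, which is impossible because $\phi(\eta)$ has constant term $\omega_0-\omega'_0\ne0$.

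Therefore the past of a sequence in $\Omega$ determines its next symbol. By compactness, a bounded number of preceding symbols already do so. Hence $\Omega$ consists of finitely many periodic sequences.

\section{Conclusion}\label{sec:conclusion}
At a fixed deletion probability, four is the least number of trace positions whose statistics separate, with an inverse polynomial gap, all strings at every fixed edit distance. Three questions remain. The first is whether four bits achieve the exponent $O(k)$ of \cite{SB}. The second is to find the least edit distances at which two and three bits fail. The third is the true rate of decay in Theorem \ref{thm:lower}, for which we have shown only $n^{-\omega(1)}$.

\end{document}
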